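\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cF{{\cal F}}
\def\cX{{\cal X}}
\def\cZ{{\cal Z}}
\def\what{\widehat}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\newcommand\fopt{f_{\rm opt}}
\newcommand\fex{f_{\rm ex}}

\DeclareMathOperator{\BDiag}{BDiag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Exact Partial Tensor Block-Diagonalization:\\ Existence and Cost}
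\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Principal tensor block-diagonalization compresses an $m$-mode tensor by orthonormal matrices to a core that should be both heavy and nearly block-diagonal. We ask when the core can be made {\em exactly\/} block-diagonal, and how much mass this costs. For complex tensors and any block structure, we show that dimension counts decide existence up to enlarging each mode by less than twice the core size in that mode. For diagonal cores of $n\times\cdots\times n$ tensors with $m\ge3$, the largest size that is always attainable is determined to within one. In particular, every complex $n\times n\times n$ tensor has a diagonal core of size $\lfloor\sqrt{3n+13/4}-3/2\rfloor$, and almost none has one that is larger by two. For $t$ blocks of size $b\times\cdots\times b$, and $n$ above a bound that for $m\ge3$ is asymptotic to the existence threshold, the worst-case ratio of the optimal block-diagonal mass to the best mass of an exactly block-diagonal core is $1$ for $m=2$, is of order $\sqrt t$ for $m=3$ and fixed $b$, and equals $t$ for $m\ge4$. The proofs rest on an existence theorem for orthonormal zeros of polynomial systems and on a restricted invertibility theorem for $3$-mode tensors.
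\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The truncated SVD of a matrix does two things at once. It produces a diagonal core, and no core of the same size has a larger Frobenius norm. A generic tensor with three or more modes has no such decomposition \cite{bdhr:2017,chsa:2009}. In this paper, we determine how much of the two properties can be kept when only a core of the tensor has to be diagonal or block-diagonal.

Let $B\in\bbC^{n_1\times\cdots\times n_m}$. For matrices $X_\ell$ with $n_\ell$ rows, write
$$
B[X_1,\ldots,X_m]:=B\times_1X_1^{\T}\cdots\times_mX_m^{\T}.
$$
For vectors this is the multilinear form of $B$. In general, the entry in position $(i_1,\ldots,i_m)$ is the value of that form at the $i_\ell$th columns of the $X_\ell$. Let $\STM kn=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\}$. A {\em core\/} of $B$ is a tensor
$$
T=B[P_1,\ldots,P_m]\quad\mbox{with}\quad P_\ell\in\STM{k_\ell}{n_\ell}\,\,\forall\ell .
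$$
Using $P_\ell^{\HH}$ in place of $P_\ell^{\T}$ gives the same set of cores.

Fix partitions $k_\ell=k_{\ell1}+\cdots+k_{\ell t}$ into positive integers. They divide $T$ into $t^m$ blocks, and $\BDiag(T)$ keeps the $t$ diagonal ones and sets the others to zero. The principal tensor block-diagonalization ({\sc ptbd}) of Li, Wang, and Yang \cite{liwy:2026} is the problem
\begin{equation}\label{eq:fopt}
\fopt(B):=\max\big\{\|\BDiag(T)\|_{\F}^2\,:\,T\mbox{ is a core of }B\big\}.
\end{equation}
It is meant to deliver a core that is nearly block-diagonal and that carries much of the mass of $B$, but the objective measures only the mass. Call a core {\em exact\/} if $T=\BDiag(T)$, and, when there is such a core, set
\begin{equation}\label{eq:fex}
\fex(B):=\max\big\{\|T\|_{\F}^2\,:\,T\mbox{ is an exact core of }B\big\}.
\end{equation}
Exactness is a condition on $T$ alone, and does not say that $B$ can be recovered from $T$. Our question is the following. {\em For which block structures does every tensor have an exact core, and how far can $\fex(B)$ fall below $\fopt(B)$?}

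The closest known results concern the subrank, which is the largest size of a diagonal tensor $B[X_1,\ldots,X_m]$ with nonzero diagonal entries when the $X_\ell$ are arbitrary. A generic $n\times n\times n$ tensor has subrank $\lfloor\sqrt{3n-2}\rfloor$ \cite{dmz:2022,pss:2024}, and the subrank of any $3$-mode tensor is at least a constant times the square root of its geometric rank \cite{chye:2025}. These results give no control of the angles between the columns of $X_\ell$ or of the mass retained.

{\bf Contributions.}
We prove that dimension counts decide whether every complex tensor has an exact core, up to replacing each $n_\ell$ by $n_\ell+2k_\ell-2$ (Theorem~\ref{thm:general}). Suppose that $m\ge3$, all $n_\ell=n$, all $k_\ell=k$, and all $k_{\ell s}\le k/2$, and let $\nu$ be the number of positions outside the diagonal blocks. Then
$$
n\ge k+\frac{\nu}{mk}\quad\mbox{is sufficient, and}\quad
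n\ge k+\frac{\nu}{mk}-\frac{k-1}2\quad\mbox{is necessary}
$$
(Theorem~\ref{thm:cubic}). This determines to within one the largest diagonal core that always exists. Its diagonal entries can be taken nonzero for almost every tensor.

We then consider $t$ blocks of size $b\times\cdots\times b$, with $n$ as in \eqref{eq:room} below, and prove that
$$
\sup_{B\ne0}\frac{\fopt(B)}{\fex(B)}
\quad\begin{cases}
=1&\mbox{for $m=2$},\\
\in\big[\tfrac12\sqrt t,\ Cb^2\sqrt t\,\big]&\mbox{for $m=3$},\\
=t&\mbox{for $m\ge4$},
\end{cases}
$$
where $C$ is an absolute constant (Theorem~\ref{thm:cost}). So for four or more modes nothing better than keeping a single block can be guaranteed, while for three modes and bounded blocks one can always keep the mass of order $\sqrt t$ average blocks.

Section~\ref{sec:zeros} proves the existence theorem for orthonormal zeros. Section~\ref{sec:exist} applies it to exact cores, and section~\ref{sec:cost} analyzes their mass. Examples are given in section~\ref{sec:egs}, and section~\ref{sec:concl} concludes.

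{\bf Notation.}
We write $[k]=\{1,\ldots,k\}$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_{\F}$ denote the Euclidean or matrix spectral norm and the Frobenius norm. The {\em mass\/} of a tensor is its squared Frobenius norm. The $\ell$th unfolding of a tensor is the matrix whose columns are its mode-$\ell$ fibers. ``Almost every'' refers to Lebesgue measure, and $\bbP^{n-1}$ is the space of complex lines in $\bbC^n$.

\section{Orthonormal Zeros of Polynomial Systems}\label{sec:zeros}
The entries of a core are holomorphic in the columns of the $P_\ell$, but orthonormality is not a holomorphic condition. The theorem of this section handles the two together.

Let $1\le k_\ell\le n_\ell$ and $V=\{(\ell,i):\ell\in[m],\,i\in[k_\ell]\}$. To $v=(\ell,i)$ we attach a vector variable $x_v\in\bbC^{n_\ell}$ and the weight
$$
w(v)=n_\ell+1-2i,
$$
which may be negative. A polynomial is {\em multihomogeneous\/} if it is homogeneous in each $x_v$ separately. We use two classical facts.

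\begin{lemma}[{\cite{anfr:1959}}]\label{lm:AF}
A closed complex submanifold of an affine space, of complex dimension $d$, has zero de Rham cohomology in all degrees greater than $d$.
\end{lemma}

\begin{lemma}[{\cite[Proposition 8.8]{botu:1982}}]\label{lm:CdR}
Let $U_1,\ldots,U_\nu$ be an open cover of a manifold $U$. Restriction of forms induces an isomorphism from the de Rham cohomology of $U$ to the cohomology of the \v Cech--de Rham complex of the cover, whose differential is $\delta+(-1)^pd$ in \v Cech degree $p$.
\end{lemma}

\begin{theorem}\label{thm:zeros}
Let $F_1,\ldots,F_\nu$ be nonzero multihomogeneous polynomials. For $I\subseteq[\nu]$, let $N_I\subseteq V$ index the vector variables that occur in some $F_a$ with $a\in I$. If
\begin{equation}\label{eq:Hall}
|I|\le\sum_{v\in N_I}w(v)\quad\mbox{for every nonempty $I\subseteq[\nu]$},
\end{equation}
then $F_1,\ldots,F_\nu$ have a common zero with $[x_{(\ell,1)},\ldots,x_{(\ell,k_\ell)}]\in\STM{k_\ell}{n_\ell}$ for all $\ell$.
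\end{theorem}

\begin{proof}
For $S\subseteq V$, let $\cX_S=\prod_{(\ell,i)\in S}\bbP^{n_\ell-1}$. Let $\omega_v$ be the Fubini--Study form on the factor $v$, with integral one over a projective line, and put
$$
\alpha_S=\bigwedge_{(\ell,i)\in S}\omega_{(\ell,i)}^{\,n_\ell-i},\qquad\alpha_\emptyset=1 .
$$
We omit pullbacks under coordinate projections from the notation. Each $\alpha_S$ is closed and of even degree, and
\begin{equation}\label{eq:deg}
\deg\alpha_S-\dim_{\bbC}\cX_S=\sum_{v\in S}w(v).
\end{equation}

Let $\cF\subseteq\cX_V$ consist of the tuples of lines that are mutually orthogonal within each mode. Given the first $i-1$ lines in mode $\ell$, the $i$th ranges over a linear $\bbP^{n_\ell-i}$. Hence $\cF$ is a tower of projective bundles, and so a compact oriented manifold, of real dimension $\deg\alpha_V$. Integrating over one fiber at a time, starting with the last line in each mode, gives
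\begin{equation}\label{eq:int}
\int_{\cF}\alpha_V=1 .
\end{equation}
Let $U_a=\{F_a\ne0\}\subseteq\cX_V$ and $U=\bigcup_aU_a$. We will show that $\alpha_V$ is an exact form on $U$. By \eqref{eq:int} and Stokes' theorem, $\cF$ is then not contained in $U$, which is the assertion.

For nonempty $I$, let
$$
W_I=\Big\{x\in\cX_{N_I}\,:\,\prod_{a\in I}F_a(x)\ne0\Big\}.
$$
The product has positive degree in every variable of $\cX_{N_I}$, so its zero set is a hyperplane section under a Segre--Veronese embedding. Thus $W_I$ is a closed complex submanifold of an affine space, and Lemma~\ref{lm:AF} applies to it. The preimage of $W_I$ in $\cX_V$ is $\bigcap_{a\in I}U_a$, and $W_I$ projects into $W_J$ whenever $J\subseteq I$.

Put $\beta_\emptyset=1$. By induction on $|I|$, we construct for $I=\{a_0<\cdots<a_p\}$ a form $\beta_I$ on $W_I$, of degree $\deg\alpha_{N_I}-|I|$, such that
\begin{equation}\label{eq:beta}
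d\beta_I=\sum_{j=0}^p(-1)^j\,\beta_{I\setminus\{a_j\}}\wedge\alpha_{N_I\setminus N_{I\setminus\{a_j\}}} .
\end{equation}
The right-hand side is closed. For $p=0$ it is $\alpha_{N_I}$. For $p\ge1$, by the induction hypothesis, its differential is a sum in which each form $\beta_J\wedge\alpha_{N_I\setminus N_J}$ with $J\subset I$ and $|J|=|I|-2$ occurs twice, with opposite signs. The degree of the right-hand side is $\deg\alpha_{N_I}-|I|+1$, which exceeds $\dim_{\bbC}W_I$ by \eqref{eq:Hall} and \eqref{eq:deg}. Lemma~\ref{lm:AF} therefore provides $\beta_I$.

The forms $\beta_I\wedge\alpha_{V\setminus N_I}$ with $|I|=p+1$ make up a \v Cech $p$-cochain $\gamma^p$ of the cover $\{U_a\}$. By \eqref{eq:beta}, $d\gamma^0$ is the restriction of $\alpha_V$, and $d\gamma^p=\delta\gamma^{p-1}$ for $1\le p<\nu$. Also $\delta\gamma^{\nu-1}=0$, as the cover has only $\nu$ members. Let $\epsilon_0=1$ and $\epsilon_p=(-1)^{p+1}\epsilon_{p-1}$. The total differential of $\sum_p\epsilon_p\gamma^p$ is then the restriction of $\alpha_V$. By Lemma~\ref{lm:CdR}, $\alpha_V$ is exact on $U$.
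\end{proof}

\begin{remark}\label{rk:sharp}
The weights in mode $\ell$ add up to $k_\ell(n_\ell-k_\ell)$, the dimension of the Grassmannian. The theorem becomes false if $1$ is added to the right-hand side of \eqref{eq:Hall}, since $k(n-k)+1$ generic linear combinations of the maximal minors of an $n\times k$ matrix have no common zero of rank $k$.
\end{remark}

\section{Exact Partial Block-Diagonalization}\label{sec:exist}
Let $\Omega\subseteq[k_1]\times\cdots\times[k_m]$ be the set of positions outside the diagonal blocks, and $\nu=|\Omega|$. A {\em box\/} is a set $S=S_1\times\cdots\times S_m$ with $\emptyset\ne S_\ell\subseteq[k_\ell]$. For a box we write
$$
h_\ell=|S_\ell|,\qquad\nu(S)=|\Omega\cap S| .
$$
Our negative results in this section come from the usual dimension count.

\begin{lemma}\label{lm:count}
Let $\{L_x\}_{x\in M}$ be a smooth family of complex subspaces of $\bbC^N$ of codimension $c$, parametrized by a manifold $M$. If $\dim_{\bbR}M<2c$, then $\bigcup_xL_x$ has measure zero.
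\end{lemma}

\begin{proof}
The union is a smooth image of a vector bundle whose total space has real dimension less than $2N$.
\end{proof}

\subsection{Arbitrary Block Structures}
\begin{theorem}\label{thm:general}
Fix any partitions of $k_1,\ldots,k_m$, and let $n_\ell\ge k_\ell$ for all $\ell$.
\begin{enumerate}[{\rm (a)}]
\item Every $B\in\bbC^{n_1\times\cdots\times n_m}$ has an exact core, provided that
\begin{equation}\label{eq:suff}
\nu(S)\le\sum_{\ell=1}^mh_\ell(n_\ell-2k_\ell+h_\ell)\quad\mbox{for every box with $\nu(S)>0$}.
\end{equation}
\item If the tensors with an exact core form a set of positive measure, then
\begin{subequations}\label{eq:nec}
\begin{align}
\nu&\le\sum_{\ell=1}^m\Big[k_\ell(n_\ell-k_\ell)+\sum_{s<s'}k_{\ell s}k_{\ell s'}\Big],\label{eq:nec-1}\\
\nu(S)&\le\sum_{\ell=1}^mh_\ell(n_\ell-1)\quad\mbox{for every box}.\label{eq:nec-2}
\end{align}
\end{subequations}
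\item If \eqref{eq:nec-2} holds, then every tensor with dimensions $n_\ell'\ge n_\ell+2k_\ell-2$ has an exact core.
\item If every tensor has an exact core, then almost every tensor has one in which all $t$ diagonal blocks are nonzero.
\end{enumerate}
\end{theorem}

\begin{proof}
For item (a), assume $B\ne0$ and consider the polynomials $B[x_{(1,i_1)},\ldots,x_{(m,i_m)}]$ with $(i_1,\ldots,i_m)\in\Omega$. Given $\emptyset\ne I\subseteq\Omega$, let $S$ be the smallest box containing $I$. Then $|I|\le\nu(S)$ and $N_I=\{(\ell,i):i\in S_\ell\}$. The weights decrease with $i$, so
$$
\sum_{i\in S_\ell}(n_\ell+1-2i)\ge\sum_{i=k_\ell-h_\ell+1}^{k_\ell}(n_\ell+1-2i)=h_\ell(n_\ell-2k_\ell+h_\ell).
$$
Hence \eqref{eq:suff} implies \eqref{eq:Hall}, and Theorem~\ref{thm:zeros} applies.

For item (b), note that for fixed $P_\ell$ the entries of the core are independent linear functionals of $B$. Exactness depends only on the $t$ mutually orthogonal subspaces that the column blocks span in each mode. These tuples of subspaces form a manifold whose real dimension is twice the right-hand side of \eqref{eq:nec-1}. The vanishing of the entries in $\Omega\cap S$ depends only on $h_\ell$ orthogonal lines in each mode, and these form a manifold of real dimension at most twice the right-hand side of \eqref{eq:nec-2}. Lemma~\ref{lm:count} gives both inequalities.

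Item (c) follows from item (a), because $n_\ell'-2k_\ell+h_\ell\ge n_\ell-1$.

For item (d), let $\cF$ be as in the proof of Theorem~\ref{thm:zeros}. Let $\cZ$ be the set of pairs $(B,x)$ with $x\in\cF$ for which the corresponding core is exact, and let $\cZ_s$ be the subset on which the $s$th diagonal block also vanishes. Then $\cZ$ is a vector bundle over $\cF$, and each $\cZ_s$ is a proper subbundle. By Sard's theorem, almost every $B$ is a regular value of $(B,x)\mapsto B$ on each of $\cZ,\cZ_1,\ldots,\cZ_t$. The fiber of such a $B$ in $\cZ$ is a manifold, nonempty by assumption. Its fibers in the $\cZ_s$ are empty or are submanifolds of smaller dimension, so they do not cover it.
\end{proof}

\subsection{Equal Dimensions}
When the dimensions are equal and no block is dominant, a single inequality suffices.

\begin{theorem}\label{thm:cubic}
Let $m\ge3$, $n_\ell=n$, $k_\ell=k\le n$, and $k_{\ell s}\le k/2$ for all $\ell$ and $s$.
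\begin{enumerate}[{\rm (a)}]
\item If $n\ge k+\nu/(mk)$, then every tensor has an exact core.
\item If $n<k+\nu/(mk)-(k-1)/2$, then almost no tensor has an exact core.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (b) follows from \eqref{eq:nec-1}, since $\sum_{s<s'}k_{\ell s}k_{\ell s'}\le k(k-1)/2$.

For item (a), let $\varepsilon=1-\nu/k^m$ be the fraction of positions that lie in diagonal blocks. A given index in a given mode belongs to at most $(k/2)^{m-1}$ of these positions. In particular, $\varepsilon\le2^{1-m}$. Given a box $S$, let $\theta_\ell=h_\ell/k$, and let $\theta$ be the mean of the $\theta_\ell$. The number of diagonal-block positions outside $S$ is at most
$$
\sum_{\ell}(k-h_\ell)(k/2)^{m-1}=m2^{1-m}(1-\theta)k^m\le(1-\theta)k^m .
$$
So the number inside $S$ is at least $\max\{0,\varepsilon-1+\theta\}k^m\ge\theta^2(\varepsilon-1+\theta)k^m$. Since $|S|\le\theta^mk^m\le\theta^3k^m$, we get
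$$
\nu(S)\le\big[\theta^3-\theta^2(\varepsilon-1+\theta)\big]k^m=\theta^2\nu .
$$
If $n\ge2k$, then $n-2k+h_\ell\ge\theta_\ell(n-k)$, and
$$
\sum_\ell h_\ell(n-2k+h_\ell)\ge k(n-k)\sum_\ell\theta_\ell^2\ge mk(n-k)\theta^2\ge\theta^2\nu .
$$
Thus \eqref{eq:suff} holds.

It remains to consider $n<2k$. As $k\ge2$, we have
$$
n-k\ge\frac\nu{mk}\ge\frac{2^{m-1}-1}m\Big(\frac k2\Big)^{m-1}\ge\frac{k^2}4\ge k-1,
$$
and equality throughout forces $(m,k,n)=(3,2,3)$. In this case the first column of each mode has weight $2$ and the second has weight $0$. If the equations in $I$ involve exactly $j$ first columns, then $|I|$ is at most $0,1,3,6$ for $j=0,1,2,3$, respectively. So \eqref{eq:Hall} holds here too.
\end{proof}

Let $\kappa_m(n)$ be the largest $k$ such that every $m$-mode complex $n\times\cdots\times n$ tensor has a diagonal $k\times\cdots\times k$ core.

\begin{corollary}\label{cor:diag}
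Let $m\ge3$, and let $k_0$ be the largest positive integer with $k_0^{m-1}+mk_0-1\le mn$.
\begin{enumerate}[{\rm (a)}]
\item $\kappa_m(n)\in\{k_0,k_0+1\}$, and almost no tensor has a diagonal core of size $k_0+2$.
\item $\big\lfloor\sqrt{3n+13/4}-3/2\big\rfloor\le\kappa_3(n)\le\big\lfloor\sqrt{3n+1/16}-3/4\big\rfloor$.
\item For fixed $m\ge4$, $\kappa_m(n)=k_0$ for all but $O(x^{2/(m-1)})$ of the integers $n\le x$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\nu=k^m-k$, and $k=1$ is trivial. The sufficient and the necessary condition of Theorem~\ref{thm:cubic} become, respectively,
\begin{equation}\label{eq:two}
mn\ge k^{m-1}+mk-1\qquad\mbox{and}\qquad mn\ge k^{m-1}+\tfrac m2(k+1)-1 .
\end{equation}
Since $(k+1)^{m-1}\ge k^{m-1}+(m-1)k$, the second condition for $k+1$ implies the first for $k$. This gives item (a). Solving \eqref{eq:two} with $m=3$ gives item (b). For each $k$, at most $k$ integers $n$ satisfy the second condition but not the first, and $n\le x$ forces $k=O(x^{1/(m-1)})$. This gives item (c).
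\end{proof}

\subsection*{Discussion}
Derksen, Makam, and Zuiddam \cite{dmz:2022} found the generic subrank for $m=3$ up to an additive constant. Pielasa, \v Saf\'arnek, and Shatsila \cite{pss:2024} proved that it equals $\lfloor(mn-m+1)^{1/(m-1)}\rfloor$. Their lower bounds come from the surjectivity of a differential, which for an algebraic map implies that the image is dense. With orthonormal factors the map is only real algebraic, and the same reasoning yields merely an open set of tensors. Corollary~\ref{cor:diag} and Theorem~\ref{thm:general}(d) show that, for almost every tensor, orthonormality costs only a bounded number of diagonal entries.

Zero patterns that unitary changes of bases can always produce include the generalized Schmidt decomposition of Carteret, Higuchi, and Sudbery \cite{chs:2000}, whose zeros lie next to the diagonal. An and \DJ okovi\'c \cite{andj:2010} gave a general criterion through the nonvanishing of a characteristic class. In our setting that criterion leads to large alternating sums, which Theorem~\ref{thm:zeros} avoids. The use of an affine cover of the complement of the zero set follows the classical proofs of Lefschetz theorems \cite{anfr:1959}. What we add is to treat each subsystem in its own variables, so that one particular class can be followed through the cover. Finally, the problem of making a core vanish altogether is algebraic, because orthonormality then plays no role. For symmetric and alternating forms it was solved by Tevelev \cite{teve:2001}; see also \cite{apr:2026}.

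\section{Cost Analysis}\label{sec:cost}
In this section all $n_\ell=n$, and there are $t\ge2$ diagonal blocks of size $b\times\cdots\times b$. We put $k=tb$ and $r=\max\{b,\lfloor\sqrt t\rfloor\}$, and assume
\begin{equation}\label{eq:room}
n\ge2k+r+\frac{(k+r)^m-r^m}{mk}.
\end{equation}
For fixed $m\ge3$ and $t\to\infty$, the right-hand side is $(1+o(1))k^{m-1}/m$. By Theorem~\ref{thm:cubic}, this is asymptotically the least $n$ for which $\fex$ is defined on all tensors.

\subsection{From Contractions to Orthonormal Matrices}
\begin{lemma}\label{lm:dilate}
Assume \eqref{eq:room}. If $X_\ell\in\bbC^{n\times k}$ satisfy $\|X_\ell\|_2\le1$ and $\rank(X_\ell)\le r$ for all $\ell$, then $B[X_1,\ldots,X_m]$ is a core of $B$.
\end{lemma}

\begin{proof}
Choose $R_\ell\in\STM rn$ whose range contains that of $X_\ell$. We seek $Q_\ell\in\STM kn$ with $R_\ell^{\HH}Q_\ell=0$ such that every entry of $B\big[[R_1,Q_1],\ldots,[R_m,Q_m]\big]$ that involves a column of some $Q_\ell$ vanishes. These are multihomogeneous equations in the columns of the $Q_\ell$, which range over spaces of dimension $n-r$. Discard the equations that hold identically. A subsystem involving $h_\ell\in\{0,\ldots,k\}$ columns of each $Q_\ell$ has at most
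$$
\prod_\ell(h_\ell+r)-r^m\le\frac1m\sum_\ell\big[(h_\ell+r)^m-r^m\big]
\le\sum_\ell h_\ell\,\frac{(k+r)^m-r^m}{mk}
$$
equations, by the arithmetic-geometric mean inequality and convexity. Every weight exceeds $n-r-2k$, so \eqref{eq:room} implies \eqref{eq:Hall}, and Theorem~\ref{thm:zeros} provides the $Q_\ell$. Now
$$
P_\ell=X_\ell+Q_\ell(I_k-X_\ell^{\HH}X_\ell)^{1/2}
$$
belongs to $\STM kn$, and $B[P_1,\ldots,P_m]=B[X_1,\ldots,X_m]$ by multilinearity.
\end{proof}

\subsection{Restricted Invertibility for Three Modes}
In this subsection $B$ is a trilinear form on any three finite-dimensional inner product spaces. For an integer $c\ge0$, define
$$
\sigma_c(B)=\min_{L_1,L_2,L_3}\ \max\big\{|B[x_1,x_2,x_3]|\,:\,x_\ell\in L_\ell,\ \|x_\ell\|_2\le1\,\,\forall\ell\big\},
$$
where each $L_\ell$ ranges over the subspaces of codimension at most $c$. This copies the min-max formula for singular values, and $\sigma_0(B)$ is the spectral norm. We need the Spielman--Srivastava form of the restricted invertibility theorem of Bourgain and Tzafriri \cite{botz:1987}.

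\begin{lemma}[{\cite{spsr:2012}}]\label{lm:SS}
Let $0\ne L\in\bbR^{q\times q}$ and $0<\epsilon<1$. There is $K\subseteq[q]$ with $|K|\ge\lfloor\epsilon^2\|L\|_{\F}^2/\|L\|_2^2\rfloor$ such that
$(L^{\T}L)_{(K,K)}\succeq(1-\epsilon)^2q^{-1}\|L\|_{\F}^2\,I$.
\end{lemma}

The next lemma is a dual form of a known selection principle; see \cite{nayo:2017} for that principle and its history. We include a short derivation.

\begin{lemma}\label{lm:select}
Let $y_1,\ldots,y_q$ be complex vectors of norm at most $1$. There are $K\subseteq[q]$ with $|K|\ge q/16$ and vectors $y_j'\in y_j+\spn\{y_i:i\notin K\}$, for $j\in K$, such that the matrix with columns $y_j'$ has spectral norm at most $4$.
\end{lemma}

\begin{proof}
Let $Y=[y_1,\ldots,y_q]$, $G=\Re(Y^{\HH}Y)\succeq0$, and $H=(I+G)^{-1}$. Then $\|H\|_2\le1$ and $H_{jj}\ge1/(1+G_{jj})\ge1/2$. If $q\ge8$, apply Lemma~\ref{lm:SS} to $L=H^{1/2}$ with $\epsilon=1/2$. Otherwise take $K=\{1\}$. In both cases $|K|\ge q/16$ and $H_{(K,K)}\succeq I/8$.

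Put $Z=H_{(:,K)}H_{(K,K)}^{-1}$. Its rows indexed by $K$ form the identity, so the columns of $YZ$ have the required form. Moreover,
$$
Z^{\T}GZ\preceq Z^{\T}H^{-1}Z=H_{(K,K)}^{-1}\preceq8I .
$$
Thus $\|YZx\|_2\le\sqrt8\,\|x\|_2$ for real $x$. Splitting a complex $x$ into its real and imaginary parts gives $\|YZ\|_2\le4$.
\end{proof}

\begin{theorem}\label{thm:RI}
There is an absolute constant $c_0>0$ with the following property. If $c\ge1$, $\sigma_c(B)\ge1$, and $\sigma_0(B)\le2$, then there are matrices $X_1,X_2,X_3$ with $p$ columns each, where $c_0\sqrt c\le p\le\sqrt c$ and $\|X_\ell\|_2\le1$, such that $B[X_1,X_2,X_3]$ is diagonal and its diagonal entries have modulus at least $1/128$.
\end{theorem}

\begin{proof}
Let $R=\lfloor\sqrt c\rfloor$ and $q=\lfloor R/1729\rfloor$. If $q=0$, one triple attaining $\sigma_0(B)$ suffices, for $c_0$ small enough. Assume $q\ge1$.

{\em Step 1: entries with three distinct indices.}
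For $i=1,\ldots,R$ in turn, choose unit vectors $u_i,v_i,w_i$, each orthogonal to its predecessors in the same mode, such that
$$
B[u_i,v_a,w_{a'}]=B[u_a,v_i,w_{a'}]=B[u_a,v_{a'},w_i]=0\quad\mbox{for all $a,a'<i$}.
$$
Each new vector is subject to at most $(i-1)+(i-1)^2\le c$ linear conditions. Since $\sigma_c(B)\ge1$, we can also arrange that $|B[u_i,v_i,w_i]|\ge1$. Looking at the largest index, we find that
\begin{equation}\label{eq:distinct}
B[u_a,v_{a'},w_{a''}]=0\quad\mbox{whenever $a,a',a''$ are distinct}.
\end{equation}

{\em Step 2: entries with two equal indices.}
Let $J,S_1,S_2,S_3$ be disjoint subsets of $[R]$ with $|J|=q$ and $|S_\ell|=576q$. For $j\in J$, let $\what u_j$ be the orthogonal projection of $u_j$ onto
\begin{equation}\label{eq:M}
M=\big\{u\in\spn\{u_a:a\in S_1\cup\{j\}\}\,:\,B[u,v_i,w_i]=0\ \mbox{for all }i\in J\setminus\{j\}\big\}.
\end{equation}
Define $\what v_j$ and $\what w_j$ in the same way in the other two modes, using $S_2$ and $S_3$.

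The tensor with entries $B[\what u_j,\what v_i,\what w_l]$, for $j,i,l\in J$, is diagonal. Indeed, such an entry is a linear combination of the numbers $B[u_a,v_{a'},w_{a''}]$ with $a\in S_1\cup\{j\}$, $a'\in S_2\cup\{i\}$, and $a''\in S_3\cup\{l\}$. By \eqref{eq:distinct}, only terms with two equal indices contribute. By disjointness, two equal indices must lie in $J$. So the entry is zero if $j,i,l$ are distinct. If $j\ne i=l$, only the terms with $a'=a''=i$ remain, and the entry is a multiple of $B[\what u_j,v_i,w_i]=0$. The other two cases are symmetric.

Now choose $(J,S_1,S_2,S_3)$ uniformly at random, and then $j\in J$ uniformly at random. Condition on the two sets $J\setminus\{j\}$ and $S'=S_1\cup\{j\}$. They determine the subspace $M$ in \eqref{eq:M}, and $j$ is uniformly distributed on $S'$. The $u_a$ are orthonormal, so $\sum_{a\in S'}\dist(u_a,M)^2$ is the codimension of $M$ in $\spn\{u_a:a\in S'\}$, which is less than $q$. Hence the expectation of $\|\what u_j-u_j\|_2^2$ is at most $1/576$, and likewise in the other modes. It follows that
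$$
\delta_j:=\|\what u_j-u_j\|_2+\|\what v_j-v_j\|_2+\|\what w_j-w_j\|_2
$$
has expectation at most $1/8$. For some choice of the four sets, therefore, at least $q/2$ of the $j\in J$ have $\delta_j\le1/4$. Keep only these $j$. All vectors involved have norm at most $1$, so
$$
|B[\what u_j,\what v_j,\what w_j]|\ge1-\sigma_0(B)\,\delta_j\ge1/2 .
$$

{\em Step 3: spectral norms.}
Apply Lemma~\ref{lm:select} to the vectors $\what u_j$. Replace those with $j\in K$ by the vectors that the lemma provides, and discard the indices outside $K$ in all three modes. No remaining entry changes, because $B[\what u_i,\what v_j,\what w_l]=0$ for $i\notin K$ and $j,l\in K$. Do the same in the second mode and then in the third. Discarding columns does not increase a spectral norm. We end with three matrices of spectral norm at most $4$, each with $p\ge q/(2\cdot16^3)$ columns. Dividing each by $4$ gives $X_1,X_2,X_3$.
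\end{proof}

The numbers $\sigma_c(B)$ also bound the diagonal mass from above.

\begin{lemma}\label{lm:upper}
Let $g=\lfloor\log_2t\rfloor$, $\gamma_j=\sigma_{2^j-1}(B)$, and $\mu=\max_{0\le j\le g}2^{j/2}\gamma_j^2$. For any three orthonormal families $\{u_i\}_{i=1}^t$, $\{v_i\}_{i=1}^t$, $\{w_i\}_{i=1}^t$,
$$
\sum_{i=1}^t|B[u_i,v_i,w_i]|^2\le729\,\mu\sqrt t .
$$
\end{lemma}

\begin{proof}
For each $j$, fix three subspaces attaining $\gamma_j$. Let $\Pi_{\ell j}$ be the orthogonal projector onto the intersection of the mode-$\ell$ subspaces fixed for $\gamma_0,\ldots,\gamma_j$. Then $\Pi_{\ell0}=I$, and $D_{\ell j}=\Pi_{\ell j}-\Pi_{\ell\,j+1}$ is an orthogonal projector of rank less than $2^{j+1}$. Let $d_j\in\bbC^t$ have entries $B[\Pi_{1j}u_i,\Pi_{2j}v_i,\Pi_{3j}w_i]$. Changing one argument at a time, we see that the $i$th entry of $d_j-d_{j+1}$ has modulus at most
$$
\gamma_j\big(\|D_{1j}u_i\|_2+\|D_{2j}v_i\|_2+\|D_{3j}w_i\|_2\big).
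$$
By orthonormality, $\sum_i\|D_{1j}u_i\|_2^2\le\rank(D_{1j})$, and likewise in the other modes. So $\|d_j-d_{j+1}\|_2\le3\cdot2^{(j+1)/2}\gamma_j$ for $j<g$. Also $\|d_g\|_2\le\sqrt t\,\gamma_g\le2^{(g+1)/2}\gamma_g$. Since $\gamma_j\le2^{-j/4}\sqrt\mu$,
$$
\|d_0\|_2\le3\sqrt{2\mu}\,\sum_{j=0}^g2^{j/4}\le\frac{3\sqrt2}{1-2^{-1/4}}\,\sqrt\mu\;t^{1/4}\le27\sqrt\mu\;t^{1/4}.
$$
Squaring gives the assertion.
\end{proof}

\subsection{The Worst-Case Ratio}
\begin{theorem}\label{thm:cost}
Consider $t\ge2$ diagonal blocks of size $b\times\cdots\times b$, and assume \eqref{eq:room}. Then $\fex(B)>0$ for every nonzero $B\in\bbC^{n\times\cdots\times n}$, and
$\rho:=\sup_{B\ne0}\fopt(B)/\fex(B)$ is as follows.
\begin{enumerate}[{\rm (a)}]
\item For $m=2$, $\rho=1$.
\item For $m=3$, $\frac12\sqrt t\le\rho\le Cb^2\sqrt t$, where $C$ is an absolute constant.
\item For $m\ge4$, $\rho=t$.
\end{enumerate}
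\end{theorem}

\begin{proof}
Take a maximizer of \eqref{eq:fopt}, and replace by zero all columns of the $P_\ell$ except those of the heaviest diagonal block. The resulting matrices have rank $b\le r$, so Lemma~\ref{lm:dilate} gives an exact core of mass at least $\fopt(B)/t$. Hence $\fex(B)>0$ and $\rho\le t$ for every $m$. Item (a) follows from the truncated SVD.

We next prove the upper bound in item (b). Each diagonal block of an optimal core has $b^2$ mode-1 fibers, and one of them carries at least the fraction $b^{-2}$ of its mass. So the three subspaces belonging to the $s$th block contain unit vectors $u_s,v_s,w_s$ for which $|B[u_s,v_s,w_s]|^2$ is at least $b^{-2}$ times the mass of that block. These vectors form three orthonormal families, and Lemma~\ref{lm:upper} yields
\begin{equation}\label{eq:fopt-mu}
\fopt(B)\le729\,b^2\mu\sqrt t .
\end{equation}
Let $j$ attain the maximum that defines $\mu$. If $j=0$, a triple attaining the spectral norm gives a $1\times1\times1$ tensor of mass $\mu$. If $j\ge1$, then $\gamma_{j-1}\le2^{1/4}\gamma_j$ by maximality. Let $B'$ be the restriction of $B/\gamma_j$ to three subspaces attaining $\gamma_{j-1}$, and let $c=2^{j-1}$. Then $\sigma_0(B')\le2$. Also $\sigma_c(B')\ge1$, since $(2^{j-1}-1)+c=2^j-1$. Theorem~\ref{thm:RI} provides matrices $X_\ell$ with $\|X_\ell\|_2\le1$ and at most $\sqrt c\le\sqrt t$ columns such that $B[X_1,X_2,X_3]$ is diagonal, with mass at least
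$$
\frac{c_0\,2^{(j-1)/2}\gamma_j^2}{128^2}=\frac{c_0\,\mu}{128^2\sqrt2}.
$$
In either case, append zero columns to reach $k$ columns and apply Lemma~\ref{lm:dilate}. A diagonal core is exact, so $\fex(B)$ is at least an absolute constant times $\mu$. Together with \eqref{eq:fopt-mu}, this proves the upper bound.

For the lower bounds, let $\Delta_j$ be the $j$-mode diagonal tensor of size $k$ with unit diagonal. For $j\ge2$, its unfoldings have spectral norm $1$. We will choose $B_0\in\bbC^{k\times\cdots\times k}$ and obtain $B$ by padding it with zeros. Then $B_0$ is a core of $B$, and every core of $B$ has the form $B_0[X_1,\ldots,X_m]$ with $X_\ell\in\bbC^{k\times k}$ and $\|X_\ell\|_2\le1$.

Let $m=3$. Apply Lemma~\ref{lm:count} to each of the finitely many choices of sizes and zero patterns. It shows that almost every $B_0$ has the following property:
\begin{equation}\label{eq:generic}
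\parbox{11cm}{if $Y_\ell\in\bbC^{k\times a_\ell}$ have full column rank, then $B_0[Y_1,Y_2,Y_3]$ has at most $k(a_1+a_2+a_3)$ zero entries.}
\end{equation}
Choose such a $B_0$ with $\|B_0-\Delta_3\|_{\F}\le\eta<1$. Then $\fopt(B)\ge(\sqrt k-\eta)^2$.

Let $T=B_0[X_1,X_2,X_3]$ be a nonzero exact core, and let $a_\ell$ be the rank of its $\ell$th unfolding. After renumbering the modes, $a_1\le a_2\le a_3$. Select $a_\ell$ independent rows of each unfolding. The corresponding columns of $X_\ell$ are independent. The resulting $a_1\times a_2\times a_3$ subtensor of $T$ has at most $b^2a_3$ nonzero entries, so \eqref{eq:generic} gives
$$
a_1a_2a_3-b^2a_3\le3ka_3,\qquad\mbox{and hence}\qquad a_1^2\le3tb+b^2\le4tb^2 .
$$
The first unfolding of $T$ thus has rank at most $2b\sqrt t$, and its spectral norm is at most $1+\eta$. Therefore $\fex(B)\le2b\sqrt t\,(1+\eta)^2$. Letting $\eta\to0$ gives $\rho\ge k/(2b\sqrt t)=\frac12\sqrt t$, which finishes item (b).

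For item (c), take the outer product $B_0=\Delta_2\otimes\Delta_{m-2}$. Each of its diagonal blocks has mass $b^2$, so $\fopt(B)\ge tb^2$. Every core has the form $T'\otimes T''$, with $T'=\Delta_2[X_1,X_2]$ and $T''=\Delta_{m-2}[X_3,\ldots,X_m]$. Suppose that two of its diagonal blocks, numbered $s\ne s'$, are nonzero. Then the $s$th diagonal block of $T'$ and the $s'$th of $T''$ are nonzero, and their outer product is a nonzero off-diagonal block. So an exact core has at most one nonzero block. A diagonal block of $T'$ or $T''$ has an unfolding with $b$ rows and spectral norm at most $1$, and so has mass at most $b$. Hence $\fex(B)\le b^2$ and $\rho\ge t$.
\end{proof}

\subsection*{Discussion}
The lower bound in Theorem~\ref{thm:cost}(b) comes from arbitrarily small perturbations of a diagonal tensor. Thus a core that is as close to diagonal as one likes need not be close to any exact core. This supports the use of the relaxed objective \eqref{eq:fopt} in \cite{chsa:2009,liwy:2026}.

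Theorem~\ref{thm:RI} is a metric counterpart of the theorem of Chen and Ye \cite[Theorem 1.4]{chye:2025}, which says that over an infinite field a $3$-mode tensor of subrank $Q$ has geometric rank at most $2Q^2+3Q$. That theorem has the same square-root scale, but bounds neither the matrices $X_\ell$ nor the diagonal entries. Such bounds, free of dimension, are what Theorem~\ref{thm:cost}(b) requires. Step 1 of our proof is the classical greedy elimination, in the spirit of Brauer \cite{brau:1945}. The remaining conditions are bilinear in the new vectors, and Step 2 turns them into three independent linear problems by giving each mode its own set of spare indices.

\subsection*{Extension to Real Tensors}
The proof of Theorem~\ref{thm:zeros} needs the complex field, and we make no claim about the thresholds of section~\ref{sec:exist} over $\bbR$. Theorem~\ref{thm:cost} does hold for real tensors and real $P_\ell$ if \eqref{eq:room} is replaced by $n\ge k+r+(k+r)^{m-1}$. In Lemma~\ref{lm:dilate}, one then chooses $Q_1,\ldots,Q_m$ in turn. The columns of $Q_\ell$ must be orthogonal to $R_\ell$, and must give the value zero when combined with columns of $[R_j,Q_j]$ for $j<\ell$ and of $R_j$ for $j>\ell$. These are at most $r+(k+r)^{m-1}$ linear conditions. The other arguments, with the real form of Lemma~\ref{lm:count}, are unchanged.

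\section{Examples}\label{sec:egs}
\subsection{Concrete Sizes}
The experiments in \cite{liwy:2026} use diagonal cores with $k=10$, and cores with four blocks of size $2\times3\times2$. For $k=10$, \eqref{eq:two} shows that every complex $n\times n\times n$ tensor has a diagonal core if $n\ge43$, and that almost none has one if $n\le38$. For the block structure, $(k_1,k_2,k_3)=(8,12,8)$ and $\nu(S)\le64h_2$. So \eqref{eq:suff} holds already for $100\times110\times120$, the smallest format tested there. In these formats every complex tensor has an exact core. Evidence of block structure in the data must therefore come from the mass of a core, and not merely from the smallness of its off-diagonal blocks.

For $n=500$, both bounds in Corollary~\ref{cor:diag}(b) equal $37$. Hence $\kappa_3(500)=37$, while the generic subrank is $38$.

\subsection{The Dimension Counts Are Not Sufficient}
Consider diagonal $3\times3\times3$ cores of $3\times3\times8$ tensors. Conditions \eqref{eq:nec} hold, with both sides of \eqref{eq:nec-1} equal to $24$. We construct a tensor with no such core, so some gap between \eqref{eq:nec} and any sufficient condition is unavoidable.

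Let $E_{ij}$ be the $3\times3$ matrix units. The map
$$
\Phi(X)=E_{12}XE_{13}-E_{13}XE_{12}+E_{21}XE_{31}-E_{31}XE_{21}
$$
is self-adjoint for the Frobenius inner product and has norm at most $4$. Hence
$$
\langle X,Y\rangle_*=\tr\big(Y^{\HH}[X+\tfrac15\Phi(X)]\big)
$$
is an inner product. Let the frontal slices $A_1,\ldots,A_8$ of $B$ be an orthonormal basis of the traceless matrices for this inner product.

Suppose that $B[P_1,P_2,P_3]$ is diagonal. The columns of $P_3$ give three combinations of the $A_a$ that are orthonormal for $\langle\cdot,\cdot\rangle_*$. As $P_1$ and $P_2$ are unitary, these combinations are nonzero multiples of $v_iw_i^{\HH}$ for two orthonormal bases $\{v_i\}$ and $\{w_i\}$ of $\bbC^3$. They are traceless, so the unitary matrix $[w_i^{\HH}v_j]$ has zero diagonal. Orthogonality of its rows forces it to have the pattern of a cyclic permutation. After relabeling and changing phases, $w_i=v_{i+1}$, with indices modulo $3$. For $(x,y,z)=(v_{i-1},v_i,v_{i+1})$, a direct calculation gives
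$$
0=\langle xy^{\HH},yz^{\HH}\rangle_*=\tfrac15\,\bar y_1^{\,2}(x_2z_3-x_3z_2).
$$
The last factor is, up to sign, the cofactor of $y_1$ in the unitary matrix $[x,y,z]$, and so has modulus $|y_1|$. Thus all three $v_i$ have first entry zero, which is impossible. By compactness of the Stiefel manifolds, the tensors near $B$ have no such core either.

\section{Conclusion}\label{sec:concl}
We have studied the two aims of {\sc ptbd}, block-diagonal form and large mass, when the first is imposed exactly. For complex tensors, exact cores always exist once the dimensions exceed what the dimension counts require by twice the core sizes. For diagonal cores with equal dimensions and $m\ge3$, the largest guaranteed size is known to within one. For $t$ equal cubic blocks of fixed size and $n$ as in \eqref{eq:room}, exactness costs a worst-case factor of order $\sqrt t$ in mass for three modes, and exactly $t$ for more modes.

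Several points remain open. We have not decided between the two values in Corollary~\ref{cor:diag}(a) for all $n$. The constant $C$ that our proof gives is very large, and the dependence on $b$ in Theorem~\ref{thm:cost}(b) is not determined. Finally, Theorem~\ref{thm:zeros} gives no algorithm for finding an exact core near the threshold.

\end{document}
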